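# Sharp limits on inertia in a shrinking projection method for split equality problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Gautam, Dixit, Sahu and Som proposed an inertial shrinking projection method whose Polyak step is computed at the current iterate and applied at the extrapolated point. Their convergence theorem allows any bound $\alpha<1$ on the inertial parameters. We show that the method can cut off every solution, and we determine how much inertia it tolerates on split equality problems without fixed point constraints, when it starts from rest with a fixed step factor $\beta\in(0,2)$. With no constraints at all, the critical inertia is exactly $(1-\sqrt\beta/2)^2$. With convex sets or subdifferentials, it is of order $1/\kappa$ as the condition number $\kappa$ of the coupling operator grows. With general maximal monotone operators it is zero, even for $\kappa=1$. The positive results give weak convergence in every Hilbert space. The same thresholds hold, with strong convergence, if the initial point is projected instead of the current one.

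**Keywords** Split equality problem · Shrinking projection method · Inertia · Polyak step size · Counterexample

**Mathematics Subject Classification** 47J25 · 47H05 · 65K05 · 90C25

## 1 Introduction

In 1994, Censor and Elfving (1994) formulated the split feasibility problem, which asks for a point of one convex set whose linear image lies in another. In 2013, Moudafi (2013) considered its symmetric version, the split equality problem: find $x\in C$ and $y\in Q$ with $Ax=By$. Both are contained in the split equality variational inclusion problem

$$\text{find } x\in T_1^{-1}(0),\ y\in T_2^{-1}(0)\ \text{ such that }Ax=By. \tag{1.1}$$

Here $T_i$ is maximal monotone on a real Hilbert space $H_i$, and $A:H_1\to H_3$, $B:H_2\to H_3$ are bounded and linear.

In 2008, Takahashi et al. (2008) introduced the shrinking projection method. It adds one half-space, or *cut*, per iteration and projects onto the intersection of all cuts. Since no cut is ever discarded, one cut that excludes the solutions ruins the whole run.

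Inertial terms go back to the heavy ball method of Polyak (1964). They were carried over to monotone inclusions by Alvarez and Attouch (2001) and by Moudafi and Oliny (2003). In inertial projection methods such as those of Dong et al. (2018) and Zhou et al. (2020), the operators are evaluated at the extrapolated point, so the cuts contain the solutions whatever the inertia.

In 2020, Gautam et al. (2020) studied the problem

$$(\mathbf P)\qquad\text{find } z\in T^{-1}(0)\cap\bigcap_{i=1}^m\operatorname{Fix}(R_i)\ \text{ such that }F(z)=0,$$

where $T$ is maximal monotone on a Hilbert space $H$, the $R_i$ are quasi-nonexpansive, and $F\ge0$ is lower semicontinuous. Their Algorithm 3.2 follows the heavy ball pattern. The direction $d_n$ and the step size of Polyak (1969) are computed at $z_n$, but the step is taken from $w_n=z_n+\alpha_n(z_n-z_{n-1})$.

Their Theorem 3.2 asserts convergence whenever $0\le\alpha_n\le\alpha<1$ and $\sum\alpha_n\|z_n-z_{n-1}\|<\infty$. However, its inequality (3.16) needs a lower bound on $\langle d_n,w_n-z\rangle$, while only $\langle d_n,z_n-z\rangle$ is controlled by the assumptions.

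We show that this theorem is false and find how much inertia the method does allow. The answer for (1.1) has three regimes, collected in Theorem 4.1.

The closest earlier work concerns the heavy ball method without cuts. For smooth convex functions, every inertia below one is admissible with a small enough step (Ghadimi et al. 2015). Polyak's tuning can fail (Lessard et al. 2016), and its exact threshold in the condition number is known (Pasechnyuk-Vilensky and Takáč 2026). Polyak steps with momentum were studied by Wang et al. (2023) and by Oikonomou and Loizou (2025). These works do not address the validity of accumulated cuts.

Two ingredients below are borrowed. The constant in Theorem 3.1 is the classical critical damping value of the scalar heavy ball recurrence; what we add is that it governs the cuts for all convex functions in all dimensions. Building an operator from finitely many prescribed values, as in Theorem 3.4, is standard in performance estimation (Ryu et al. 2020).

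Section 2 collects known facts. Section 3 contains two convergence results and three counterexamples. Section 4 applies them to (1.1), and Sect. 5 displays a failing run.

## 2 Preliminaries

We write $J_\lambda^T=(I+\lambda T)^{-1}$, $P_C$ for the metric projection onto $C$, and $N_C$ for the normal cone operator. The solution set $\Omega$ of $(\mathbf P)$ is assumed nonempty.

Problem (1.1) is the case

$$H=H_1\times H_2,\quad T=T_1\times T_2,\quad R_i=I,\quad F(z)=\tfrac12\|Gz\|^2,\quad G(x,y)=Ax-By.$$

For this $F$ we always use the direction $d_n=\nabla F(z_n)=G^*Gz_n$.

**Definition 2.1** The condition number of $G\neq0$ is
$$\kappa=\|G\|\big/\inf\{\|G^*r\|:r\in\operatorname{ran}G,\ \|r\|=1\}.$$

**Lemma 2.1** (see Bauschke and Combettes 2017, Chaps. 12 and 18) *Let $h$ be proper, convex and lower semicontinuous, with a minimizer. Put*
$$\phi(z)=\min_t\{\lambda(h(t)-\min h)+\tfrac12\|t-z\|^2\}.$$
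*Then $\phi$ is convex and differentiable, and it vanishes exactly on $(\partial h)^{-1}(0)$. Moreover $\nabla\phi=I-J^{\partial h}_\lambda$, $\|\nabla\phi\|^2\le2\phi$, and*
$$\tfrac12\|\nabla\phi(z)-\nabla\phi(y)\|^2\le\phi(z)-\phi(y)-\langle\nabla\phi(y),z-y\rangle\le\tfrac12\|z-y\|^2 .$$

We also use three standard facts.

- Every monotone set has a maximal monotone extension.
- A sequence that is Fejér monotone with respect to $\Omega$, with all weak cluster points in $\Omega$, converges weakly.
- In finite dimensions, the projection onto a set defined by finitely many strictly feasible affine inequalities depends continuously on the point and on the coefficients.

## 3 Main results

**Algorithm 3.1** *Choose $\lambda>0$ and $z_0=z_1\in H$, and set $D_1=H$. For $n\ge1$, as long as $D_{n+1}\ne\emptyset$, compute*

$$\begin{cases}w_n=z_n+\alpha_n(z_n-z_{n-1}),\\ s_n=J^T_\lambda(w_n-\mu_nd_n),\\ t_n=\delta_{0,n}s_n+\sum_{i=1}^m\delta_{i,n}R_is_n,\\ D_{n+1}=\{z\in D_n:\|t_n-z\|\le\|w_n-z\|\},\\ z_{n+1}=P_{D_{n+1}}u_n.\end{cases}\tag{3.1}$$

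*Here $0\le\alpha_n\le\alpha<1$ and the $\delta_{i,n}$ are convex weights. The step size is $\mu_n=\beta_nF(z_n)/\|d_n\|^2$ with $\beta_n\in(0,2)$, and $\mu_n=0$ if $d_n=0$. The anchor is either moving, $u_n=z_n$, or fixed, $u_n=z_1$.*

**Remark 3.1** With the moving anchor, this is Algorithm 3.2 of Gautam et al. (2020), as one sees by expanding $\|w_n-z\|^2$. We start it from rest, as they do in their experiments. The fixed anchor gives the inertial form of their Algorithm 3.1.

Their assumptions on the directions and steps are:

- (A0) $\langle d_n,z_n-z\rangle\ge F(z_n)$ for all $z\in\Omega$;
- (A1) $0<\mu\le\mu_n\le\bar\mu$ whenever $d_n\ne0$;
- (A2) $\inf_n\beta_n(2-\beta_n)>0$.

For (1.1) with $\beta_n=\beta$ and $\kappa<\infty$, all three hold, with $\bar\mu/\mu=\kappa^2$.

A run *succeeds* if $\Omega\subseteq D_n$ for all $n$ and $\{z_n\}$ converges to a point of $\Omega$, weakly for the moving anchor and strongly for the fixed one. It *fails* if $D_n\cap\Omega=\emptyset$ for some $n$. A failing run either becomes undefined or has no solution among its weak cluster points.

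Put $g_n=w_n-t_n$ and $a_n=\mu_nd_n$. The $n$th cut is $\{\ell_n\ge0\}$, where

$$\ell_n(z)=\tfrac12\|w_n-z\|^2-\tfrac12\|t_n-z\|^2=\langle g_n,w_n-z\rangle-\tfrac12\|g_n\|^2. \tag{3.2}$$

With $v_n=w_n-a_n-t_n$, which belongs to $\lambda Tt_n$ when all $R_i=I$, this reads

$$\ell_n(z)=\langle a_n,w_n-z\rangle-\tfrac12\|a_n\|^2+\langle v_n,t_n-z\rangle+\tfrac12\|v_n\|^2. \tag{3.3}$$

Every result in this section holds for both anchors.

**Proposition 3.1**

*(i) If $D_{n+1}\ne\emptyset$, then $z_{n+1}=z_n$ or $\ell_n(z_{n+1})=0$.*

*(ii) Suppose $\Omega\subseteq D_n$ for all $n$. Then $\{z_n\}$ is bounded, $g_n\to0$, and $\ell_n(p)\to0$ for $p\in\Omega$. If all weak cluster points lie in $\Omega$, the run succeeds.*

***Proof*** (i) For both anchors, $z_n=P_{D_n}u_n$. If $\ell_n(z_{n+1})>0$, then $z_{n+1}$ minimizes $\|\cdot-u_n\|$ on $D_n$ locally, hence globally. So it equals $z_n$.

(ii) For the moving anchor,
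$$\|z_{n+1}-p\|^2+\|z_{n+1}-z_n\|^2\le\|z_n-p\|^2.$$
For the fixed anchor, $\|z_n-z_1\|\le\|p-z_1\|$ and
$$\|z_k-z_n\|^2\le\|z_k-z_1\|^2-\|z_n-z_1\|^2\qquad(k\ge n),$$
so $\{z_n\}$ is Cauchy. In both cases $\{z_n\}$ is bounded and $\|g_n\|\le2\|w_n-z_{n+1}\|\to0$. The rest follows from (3.2) and Sect. 2. □

We begin with the unconstrained problem.

**Theorem 3.1** *Let $T=0$, $R_i=I$ and $F=f^k$, where $k\ge1$ and $f\ge0$ is convex and bounded on bounded sets. Let $d_n=kf(z_n)^{k-1}\xi_n$ with $\xi_n\in\partial f(z_n)$. Fix $\beta\in(0,2)$ and put $b=\beta/(2k)$.*

*(i) If $\inf\beta_n>0$, $\beta_n\le\beta$ and $\alpha\le(1-\sqrt b)^2$, every run succeeds.*

*(ii) For $f=|\cdot|$ on $\mathbb R$, $z_1=1$, $\beta_n=\beta$ and $\alpha_n=\alpha$, the run fails for all but countably many $\alpha\in((1-\sqrt b)^2,1)$.*

***Proof*** Write $f_n=f(z_n)$. If $f_n=0$, then $t_n=w_n$ and the run is stationary from then on. Otherwise $\xi_n\neq0$ and $g_n=a_n=\beta_nf_n\xi_n/(k\|\xi_n\|^2)$. The $n$th cut is therefore

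$$\langle\xi_n,z_n-z\rangle\ge h_n,\qquad h_n=\frac{\beta_n}{2k}f_n+\alpha_n\langle\xi_n,z_{n-1}-z_n\rangle. \tag{3.4}$$

(i) Put $q=1-\sqrt b$. We show by induction that $\Omega\subseteq D_n$ and $f_n\ge qf_{n-1}$. Both hold for $n=1$. If they hold for $n$, then
$$\langle\xi_n,z_{n-1}-z_n\rangle\le f_{n-1}-f_n\le(q^{-1}-1)f_n,$$
and so
$$h_n\le(1-q)^2f_n+q^2(q^{-1}-1)f_n=(1-q)f_n .$$
Since $\langle\xi_n,z_n-p\rangle\ge f_n$ for $p\in\Omega$, we obtain $\Omega\subseteq D_{n+1}$. By Proposition 3.1(i), either $z_{n+1}=z_n$ or
$$f_{n+1}\ge f_n+\langle\xi_n,z_{n+1}-z_n\rangle=f_n-h_n\ge qf_n.$$
This completes the induction.

By Proposition 3.1(ii), $g_n\to0$ and $\{z_n\}$ is bounded. Hence $\{\xi_n\}$ is bounded and $f_n\to0$. As $f$ is weakly lower semicontinuous, the run succeeds.

(ii) As long as $0<z_n\le z_{n-1}$, (3.4) gives $D_{n+1}=(-\infty,z_{n+1}]$ with
$$z_{n+1}=(1+\alpha-b)z_n-\alpha z_{n-1}<z_n.$$
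The ratios $q_n=z_n/z_{n-1}$ satisfy $q_n+\alpha/q_n\ge2\sqrt\alpha$, so
$$q_{n+1}=1+\alpha-b-\alpha/q_n\le q_n-\big(b-(1-\sqrt\alpha)^2\big).$$
They decrease by a fixed positive amount, and thus some $z_n\le0$.

The $n$th term of the recurrence is a polynomial in $\alpha$ with value $(1-b)^{n-1}\ne0$ at $\alpha=0$. Outside a countable set of $\alpha$, the first nonpositive term is therefore negative, and then $0\notin D_n$. □

With a constraint, $F$ can drop by an arbitrarily large factor in one step. For subdifferentials, a small amount of inertia is nevertheless safe.

**Theorem 3.2** *Let $F=\frac12\|G\cdot\|^2$, $R_i=I$ and $T=\partial h$, with $h$ proper, convex and lower semicontinuous. If (A1) holds and $\alpha\le\frac1{256}\sqrt{\mu/\bar\mu}$, the run succeeds.*

***Proof*** We may take $\alpha=\frac1{256}\sqrt{\mu/\bar\mu}$. When $d_n=0$ we redefine $\mu_n=\mu$, which changes nothing. Let $\phi$ be as in Lemma 2.1, and put $\phi_n=\phi(z_n)$ and $r_n=\|Gz_n\|$.

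**Step 1**: A lower bound for $\ell_n$.

Let $y=w_n-a_n$, so that $v_n=\nabla\phi(y)$. We use Lemma 2.1 and the inequality $\frac12\|u-v\|^2\ge\frac14\|v\|^2-\frac12\|u\|^2$. The last two terms of (3.3) add up to
$$\begin{aligned}\langle v_n,y-z\rangle-\tfrac12\|v_n\|^2&\ge\phi(y)-\phi(z)-\tfrac14\|v_n\|^2-\tfrac12\|\nabla\phi(z)\|^2\\&\ge\tfrac12\phi(y)-2\phi(z).\end{aligned}$$
Lemma 2.1 also gives $\phi(w_n)\le2\phi(y)+\|a_n\|^2$. Furthermore, $\|a_n\|^2\le\mu_nr_n^2$ and
$$\langle a_n,w_n-z\rangle\ge\mu_n(r_n^2-\alpha r_nr_{n-1}-r_n\|Gz\|).$$
Combining these estimates,
$$4\ell_n(z)\ge\mu_n(r_n^2-4\alpha r_nr_{n-1}-4r_n\|Gz\|)+\phi(w_n)-8\phi(z).$$
Two applications of $4xy\le x^2/4+16y^2$ yield

$$4\ell_n(z)\ge S_n-16\mu_n\|Gz\|^2-8\phi(z),\qquad S_n=\mu_n(\tfrac12r_n^2-16\alpha^2r_{n-1}^2)+\phi(w_n). \tag{3.5}$$

**Step 2**: For all $n$, we have $\Omega\subseteq D_n$ and

$$r_{n-1}^2\le64r_n^2+\frac{32}{\mu}\phi_n,\qquad \phi_{n-1}\le64\bar\mu r_n^2+\frac{\phi_n}{4\alpha}. \tag{3.6}$$

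Inequalities (3.6) hold whenever $z_n=z_{n-1}$, in particular for $n=1$. Assume the claim for $n$. The first inequality gives
$$16\alpha^2r_{n-1}^2\le\frac{r_n^2}{64}+\frac{\phi_n}{128\bar\mu}.$$

*Case A: $\phi_n\ge256\alpha\bar\mu r_n^2$.* Then $\alpha\phi_{n-1}\le\phi_n/2$ by (3.6). By convexity,
$$\phi(w_n)\ge(1+\alpha_n)\phi_n-\alpha_n\phi_{n-1}\ge\phi_n/2.$$
Hence $S_n\ge\frac14(\mu_nr_n^2+\phi_n)$.

*Case B: $\phi_n<256\alpha\bar\mu r_n^2$.* Then $\phi_n\le\bar\mu r_n^2$, and hence $S_n\ge\frac14\mu_nr_n^2$.

In both cases $S_n\ge0$, so $\Omega\subseteq D_{n+1}$ by (3.5). If $z_{n+1}\ne z_n$, then Proposition 3.1(i) and (3.5) give
$$S_n\le16\mu_nr_{n+1}^2+8\phi_{n+1}.$$
This proves the first inequality of (3.6) for $n+1$. In Case A it also proves the second, because $32\le1/(4\alpha)$. In Case B,
$$\phi_n\le256\alpha\bar\mu\Big(64r_{n+1}^2+\frac{32}\mu\phi_{n+1}\Big)\le64\bar\mu r_{n+1}^2+\frac{\phi_{n+1}}{8\alpha}.$$

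**Step 3**: Convergence.

For $p\in\Omega$ we have $0\le S_n\le4\ell_n(p)\to0$. The bounds in Cases A and B give $r_n\to0$ and $\phi_n\to0$. By weak lower semicontinuity, all weak cluster points lie in $\Omega$. □

The order $\sqrt{\mu/\bar\mu}=1/\kappa$ cannot be improved, even when the only constraint is a line.

**Theorem 3.3** *For each $\beta\in(0,2)$ there is $\alpha_0>0$ with the following property. Let $0<\alpha\le\alpha_0$ and $\kappa\ge32\beta^{-3/2}/\alpha$. Then there is an instance of (1.1) with $H_1=H_2=\mathbb R^2$, $T_1=0$, $T_2=N_Q$ for a line $Q$, condition number $\kappa$ and a unique solution, on which a run with $\alpha_n=\alpha$ and $\beta_n=\beta$ fails by the third cut.*

***Proof*** Put $b=\beta/4$, $\varepsilon=1/\kappa$ and $\sigma^2=b/(4-2b)$. Write $z=(\xi,x;\eta,\eta')$ and define
$$Gz=(\varepsilon\xi,\,x,\,\sigma\eta),\qquad Q=\{\eta=\gamma+\iota\eta'\}.$$
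For small $\alpha_0$ we have $\varepsilon<\sigma<1$, so the condition number is $\kappa$. If $\iota\ne0$, the unique solution is $p=(0,0;0,-\gamma/\iota)$.

We first compute with $\iota=0$. Then $\eta'$ stays zero and is omitted. Let $\rho_j=\varepsilon\xi_j$, and start at $z_1=(1/\varepsilon,\,x_1,\,\gamma+\varepsilon^2\tau)$. The numbers $x_1,\gamma,\tau$ will be chosen so that the first two cuts form a narrow wedge.

**Step 1**: A formula for $z_3$.

We have
$$\mu_j=2b\,\frac{\rho_j^2+x_j^2+\sigma^2\eta_j^2}{\varepsilon^2\rho_j^2+x_j^2+\sigma^4\eta_j^2},\qquad z_2=z_1-\tfrac12g_1,$$
$$g_1=(\varepsilon\mu_1,\ \mu_1x_1,\ \varepsilon^2\tau),\qquad g_2=\big(\varepsilon\mu_2\rho_2,\ \mu_2x_2,\ \tfrac{1-\alpha}2\varepsilon^2\tau\big).$$
Put
$$c=-\frac{\langle g_1,g_2\rangle}{\|g_1\|^2},\qquad e=g_2+cg_1,\qquad\Delta=-\ell_2(z_2)=\tfrac12\|g_2\|^2+\tfrac\alpha2\langle g_1,g_2\rangle .$$
Suppose that $c,\Delta>0$ and $e\ne0$. The point $z_2-\Delta e/\|e\|^2$ lies on the boundary of both cuts. Subtracting it from either anchor leaves a positive combination of $g_1$ and $g_2$. It is therefore $z_3$.

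Since $e\perp g_1$, we can write $e=(\varepsilon U,\varepsilon^2X,\varepsilon^2Y)$ with
$$U=\mu_2\rho_2+c\mu_1,\qquad Y=\big(\tfrac{1-\alpha}2+c\big)\tau,\qquad X=-\frac{\mu_1U+\varepsilon^2\tau Y}{\mu_1x_1}.$$
Thus

$$(\rho_3,x_3,\eta_3)=(\rho_2,x_2,\eta_2)-\frac{\Delta\,(U,X,Y)}{U^2+\varepsilon^2(X^2+Y^2)}. \tag{3.7}$$

**Step 2**: Placing $z_3$.

At $\varepsilon=\alpha=0$ these formulas give $\rho_2=1$, $x_2=(1-\mu_1/2)x_1$, $U=\mu_1\mu_2/2$, and
$$\rho_3=1-\frac{\mu_2}{\mu_1}x_2^2,\qquad x_3=x_2+\frac{1-\rho_3}{x_1},\qquad\eta_3=\gamma-\frac{2x_2^2}{\mu_1^2}\big(\tfrac12+c\big)\tau .$$
Take the base point $x_1=1$, $\gamma=\sigma^{-2}$, $\tau=16\gamma/3$. There $\mu_1=\mu_2=4$, $x_2=-1$, $c=1$, $\Delta=U=8$, and $(\rho_3,x_3,\eta_3)=0$. Near this point, the right side of (3.7) is smooth in $(x_1,\gamma,\tau,\varepsilon,\alpha)$, and the suppositions of Step 1 hold for $\varepsilon>0$.

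At the base point, $\partial\mu_1/\partial\gamma=2b-4\sigma^2\ne0$. So we may use $(x_1,x_2,\tau)$ as coordinates in place of $(x_1,\gamma,\tau)$. Differentiation gives
$$d(\mu_2/\mu_1)=(1-\tfrac b2)(dx_1+dx_2),$$
and hence
$$d\rho_3=2\,dx_2-(1-\tfrac b2)(dx_1+dx_2),\qquad dx_3=-\tfrac b2(dx_1+dx_2),\qquad\frac{\partial\eta_3}{\partial\tau}=-\frac3{16}.$$
The Jacobian is invertible. By the implicit function theorem, for small $\varepsilon$ and $\alpha$ we can choose $(x_1,\gamma,\tau)$, tending to the base point as $(\varepsilon,\alpha)\to0$, such that
$$(\rho_3,x_3,\eta_3)=(\alpha/2,0,0).$$
In particular, $\mu_3=2b\kappa^2$.

**Step 3**: The third cut removes $p$.

Now let $\iota\ne0$. The constraint is affine, so $\langle v_3,t_3-p\rangle=0$, and (3.3) gives
$$\ell_3(p)=\mu_3\big[(1-b+\alpha)\|Gz_3\|^2-\alpha\langle Gz_3,Gz_2\rangle\big]+\tfrac12\|v_3\|^2 .$$
The right side does not involve $p$ and is continuous at $\iota=0$, where its value is
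$$\tfrac12b\kappa^2\alpha^2(1-b+\alpha-2\rho_2)+\tfrac12(\gamma+\alpha\eta_2)^2 .$$
If $\alpha_0$ is small, then so is $\varepsilon$. We then have $1-b+\alpha-2\rho_2<-1$ and $0<\gamma+\alpha\eta_2<4/b$. The hypothesis on $\kappa$ says that $b\kappa^2\alpha^2\ge16/b^2$, so the value is negative. Hence $\ell_3(p)<0$ for small $\iota\ne0$. □

For general monotone operators, no positive inertia is safe, however good the conditioning.

**Theorem 3.4** *Let $\beta\in(0,2)$ and $\alpha\in(0,1)$. For each anchor there is an instance of (1.1) with $\dim H_1\le3$, $H_2=H_3=\mathbb R$, $B=I$, $\kappa=1$ and a unique solution, on which a run with $\alpha_n=\alpha$ and $\beta_n=\beta$ fails.*

***Proof*** We produce a step much longer than the vectors $g_j$, and then define the operator near the end of that step.

**Step 1**: Reduction to finitely many points.

Let $H_1=E\times\mathbb R$ with $E$ Euclidean. We prescribe $z_1,t_1,\dots,t_n\in H_1$, and generate $w_j$, the cuts and $z_j$ as in (3.1). Write $z_j=(\zeta_j,\eta_j)$ and $w_j=(\hat\zeta_j,\hat\eta_j)$. Given $\nu\in(0,\beta/2)$ and $p=(p',c)\in H_1$, put
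$$v_j=w_j-(0,\nu(\eta_j-c))-t_j .$$
As in (3.3),

$$\ell_j(p)=\nu(\eta_j-c)(\hat\eta_j-c)-\tfrac12\nu^2(\eta_j-c)^2+\langle v_j,t_j-p\rangle+\tfrac12\|v_j\|^2. \tag{3.8}$$

It suffices to arrange that:

- (a) the pairs $(t_1,v_1),\dots,(t_n,v_n),(p,0)$ form a monotone set;
- (b) $\ell_j(p)>0$ for $j<n$, and $\ell_n(p)<0$.

Indeed, translate so that $c=0$, and let $M$ be a maximal monotone extension of the set in (a). Take
$$\lambda T_1=M+\iota(I-p),\qquad T_2=N_{\{0\}},\qquad A(\zeta,\eta)=\varepsilon\eta,\qquad\frac{\beta\varepsilon^2}{2(1+\varepsilon^2)}=\nu.$$
Then $G$ has rank one, so $\kappa=1$. If the $H_2$-coordinate starts at zero, it stays zero, and on $H_1$ the algorithm computes
$$t_j=J_\lambda^{T_1}(w_j-(0,\nu\eta_j)).$$

For $\iota=0$ this reproduces the prescribed run. For $\iota>0$ the resolvent at $y$ changes by at most $\iota\|y-p\|$. By (b), the first $n-1$ cuts are strictly feasible, so $\ell_n(p)<0$ persists for small $\iota>0$. Now $T_1$ is strongly monotone, and $(p,0)$ is the only solution.

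**Step 2**: The fixed anchor.

Let $E=\mathbb R$, let $N$ be large, and put $n=N+1$. Start at $z_1=(R,S)$ and prescribe $t_j=w_j-(2,0)$ for $j<N$. Then $z_{j+1}=(\hat\zeta_j-1,S)$, and the steps have lengths in $[1,(1-\alpha)^{-1}]$.

Choose $R$ so that $\hat\zeta_N=0$. Then $R\ge N-1$ and $\alpha\le\zeta_N\le\alpha/(1-\alpha)$. Set
$$\varphi=(2R-1)^{-1/2},\quad L=R\varphi,\quad S=(1+\tfrac\alpha2)L,\quad\nu=L^{-2},\quad c=0,\quad t_N=w_N-(1,\varphi).$$
Note that $L\to\infty$ as $N\to\infty$. The point $z_1-R(1,\varphi)$ lies on the boundary of cut $N$ and satisfies the earlier cuts. Hence
$$z_n=(0,\alpha L/2),\qquad w_n=(-\alpha\zeta_N,-\alpha L/2).$$

Choose $t_n$ so that $v_n=-L^{-1}(1,5)$. Choose $p=(p',0)$ so that $\langle v_n,t_n-p\rangle=0$. Then $t_n=w_n+O(1/L)$ and $p'=-\frac52\alpha L+O(1)$.

We check (a) for large $N$. For $j<N$, all the $v_j$ equal $(2,-\nu S)$, while $v_N=(1,\varphi-\nu S)$. Thus
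$$\langle v_j-v_N,t_j-t_N\rangle=\zeta_{j+1}-\varphi^2>0.$$
For $j\le N$, the first coordinate contributes at least $-3$ to $\langle v_j-v_n,t_j-t_n\rangle$, and the second contributes at least $(3/L)L=3$. Finally,
$$\langle v_j,t_j-p\rangle\ge-1-p'-\nu S^2>0.$$
By (3.8), $\ell_j(p)>0$ for $j\le N$, while $\ell_n(p)=-\alpha^2/4+O(L^{-2})<0$. This proves (b).

**Step 3**: The moving anchor: a slow half turn.

Let $E=\mathbb C$, $S=20/(1-\alpha)$, $z_1=(1,S)$ and $\nu=\psi^2$. All asymptotic notation now refers to $\psi\to0^+$ and is uniform in the iteration index. Until the index $n$ selected in Step 4, prescribe
$$t_j=(\cos\psi\,e^{\mathrm i\psi}\hat\zeta_j,\ \hat\eta_j-\psi^2\eta_j),\qquad\text{so that}\qquad g_j=(-\mathrm i\sin\psi\,e^{\mathrm i\psi}\hat\zeta_j,\ \psi^2\eta_j).$$
With $\hat\theta_j=\arg\hat\zeta_j$, formula (3.2) becomes

$$\begin{aligned}\ell_j(\zeta,\eta)={}&|\hat\zeta_j|\sin\psi\,\big[\tfrac12|\hat\zeta_j|\sin\psi+|\zeta|\sin(\arg\zeta-\hat\theta_j-\psi)\big]\\&+\psi^2\eta_j\big(\hat\eta_j-\eta-\tfrac12\psi^2\eta_j\big).\end{aligned} \tag{3.9}$$

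Call the run *slow up to* $k=k(\psi)$ if, for $j\le k$,
$$|\zeta_j|=1+o(1),\qquad\eta_j=S+o(1),\qquad\|z_j-z_{j-1}\|=o(1).$$
In that case define $\theta_j=\arg\zeta_j$ by small increments from $\theta_0=\theta_1=0$, and take $\hat\theta_j$ close to $\theta_j$. The definition of $w_j$ and the inequality $\ell_j(z_{j+1})\ge0$ give, for $j\le k$ and $j<k$ respectively,

$$\hat\theta_j-\theta_j=(\alpha+o(1))(\theta_j-\theta_{j-1}),\qquad\theta_{j+1}\ge\hat\theta_j+(\tfrac12-o(1))\psi. \tag{3.10}$$

By induction, $\hat\theta_j\ge\theta_j$, and $\theta_j$ gains at least $(\frac12-o(1))\psi$ per step.

Consider first the auxiliary run that projects only onto the newest cut. Its steps are nonnegative multiples of $-g_j$, and
$$\|z_{j+1}-z_j\|\le\tfrac12\|g_j\|+\alpha\|z_j-z_{j-1}\|.$$
While $\frac12\le|\zeta_j|\le2$ and $|\eta_j-S|\le1$, the steps are $O(\psi)$ and the multiples are $O(1)$. The radial component of $g_j$ at $\zeta_j$ and its last coordinate are $O(\psi^2)$. Therefore $|\zeta_j|$ and $\eta_j$ change by $O(\psi^2)$ per step.

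It follows that the auxiliary run is slow up to $10/\psi$, with steps at most $(1+o(1))\psi/(2-2\alpha)$. By (3.10), its angle passes $\pi$ within that time. Let $N$ be the last index before it does. Then
$$\pi-\frac{\psi}{1-\alpha}\le\theta_N\le\pi .$$
For $i+2\le j\le N$, we have $-o(\psi)\le\theta_j-\hat\theta_i-\psi\le\pi$, and so $\ell_i(z_j)>0$ by (3.9). The true run therefore agrees with the auxiliary run up to $z_N$.

**Step 4**: A long step must follow.

Suppose the true run is slow up to $k\ge N$. Then $\theta_k\le\pi+2\psi$, because the first iterate with a larger angle would have $\ell_1<0$ by (3.9). Hence $k-N\le7/(1-\alpha)$. Also $z_{k+1}$ exists, because $g_1,\dots,g_k$ have positive last coordinates.

Thus there is a fixed integer $i\ge1$ such that, with $n=N+i$, the run is slow up to $n-1$ but $\|z_n-z_{n-1}\|\not\to0$. From now on, restrict $\psi$ to a null sequence along which $\|z_n-z_{n-1}\|\ge c_0>0$.

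The angular increments up to index $n-1$ are at most $3\psi/(1-\alpha)$. By (3.9) and (3.10),
$$\ell_{n-1}(z_{n-1})\ge-S\psi^2/5.$$
Lowering the last coordinate by $\frac14$ raises every $\ell_j$, $j<n$, by $(S/4+o(1))\psi^2$. So $z_{n-1}-(0,\frac14)\in D_n$, and $\|z_n-z_{n-1}\|\le\frac14$.

The optimality conditions give $z_{n-1}-z_n=\sum_{j<n}\lambda_jg_j$, with $\lambda_j\ge0$ and $\lambda_j\ell_j(z_n)=0$. Put $L=\eta_{n-1}-\eta_n$. Since $z_{n-1}\in D_{n-1}$,
$$c_0^2\le\|z_n-z_{n-1}\|^2=-\sum_{j<n}\lambda_j\ell_j(z_{n-1})\le\tfrac15\lambda_{n-1}S\psi^2\le\sum_{j<n}\lambda_j\psi^2\eta_j=L\le\tfrac14 .$$

Next, $\hat\theta_1=0$ and $\hat\theta_{n-1}=\pi+O(\psi)$. So $\ell_1(z_n)\ge0$ and $\ell_{n-1}(z_n)\ge0$ force $\operatorname{Im}\zeta_n=O(\psi)$. Also $\zeta_{n-1}=-1+o(1)$, with imaginary part $O(\psi)$. Consequently

$$\operatorname{Re}\hat\zeta_n=-R\ \text{ with }\ \tfrac12\le R\le\tfrac32,\qquad\operatorname{Im}\hat\zeta_n=O(\psi). \tag{3.11}$$

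**Step 5**: Choice of $p$ and $t_n$.

We have $\hat\eta_n=\eta_n-\alpha L$. Put $c=\hat\eta_n+\alpha L/8>0$ and $p=(0,c)$. For $j<n$, write $t_j=(t_j',t_j'')$. Then
$$v_j=(-\mathrm i\tan\psi\;t_j',\ \psi^2c),\qquad t_j''-c\ge L-o(1).$$
Hence $\langle v_i-v_j,t_i-t_j\rangle=0$ and $\langle v_j,t_j-p\rangle>0$ for $i,j<n$. By (3.8), $\ell_j(p)>0$ for $j<n$.

Moreover, (3.11) and $0\le\hat\theta_j\le\pi+O(\psi)$ give a constant $C>0$ such that
$$\langle v_j,t_j-w_n\rangle\ge|\hat\zeta_j|\sin\psi\,\big(R\sin(\hat\theta_j+\psi)-O(\psi)\big)\ge-C\psi^2 .$$

Let $K=4C/c_0^2$. Choose $t_n$ so that $v_n=K\psi^2(\tau,-1)$, with a real $\tau\in[0,L/4]$. Then $t_n=w_n+O(\psi^2)$ and
$$\langle v_n,t_n-p\rangle=K\psi^2\big(\alpha L/8-\tau R+O(\psi^2)\big).$$
This changes sign on $[0,L/4]$, and we fix $\tau$ so that it vanishes. For $j<n$ we obtain
$$-\langle v_n,t_j-t_n\rangle=-\langle v_n,t_j-p\rangle=K\psi^2(t_j''-c-\tau\operatorname{Re}t_j')\ge\tfrac12KL\psi^2\ge2C\psi^2 .$$
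Therefore $\langle v_j-v_n,t_j-t_n\rangle\ge C\psi^2-O(\psi^3)>0$, which proves (a). Finally, (3.8) gives
$$\ell_n(p)=-\tfrac7{64}\alpha^2L^2\psi^2+O(\psi^4)<0,$$
which proves (b). □

**Remark 3.2** Each failure occurs after finitely many steps. The later $\alpha_n$ may be set to zero, so the condition $\sum\alpha_n\|z_n-z_{n-1}\|<\infty$ does not prevent it.

Nor does the rule $\alpha_n=\min\{\alpha,\omega_n/\|z_n-z_{n-1}\|\}$ with prescribed $\omega_n>0$ (Gautam et al. 2020, Remark 3.3). In our examples, replacing $z_1$ by $sz_1$ and $T$ by $sT(\cdot/s)$ multiplies all iterates by $s$. For small $s>0$, the rule then returns $\alpha$ until the failure.

## 4 Applications

### 4.1 Critical inertia for split equality problems

Fix $\beta_n=\beta\in(0,2)$. The *critical inertia* $\alpha^*$ of a class of problems is the supremum of those $\alpha\in[0,1)$ for which every run of Algorithm 3.1 with $\alpha_n\in[0,\alpha]$ succeeds on every problem of the class. We set $\sup\emptyset=0$.

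**Theorem 4.1** *Consider the solvable problems (1.1) with condition number at most $\kappa$. For either anchor, the critical inertia is as follows.*

| Operators $T_1,T_2$ | Critical inertia | Range of $\kappa$ |
|---|---|---|
| zero | $\alpha^*=(1-\sqrt\beta/2)^2$ | $\kappa\ge1$ |
| normal cones, or all subdifferentials | $\dfrac1{256\,\kappa}\le\alpha^*\le\dfrac{32}{\beta^{3/2}\kappa}$ | $\kappa\ge\kappa_0(\beta)$ |
| all maximal monotone operators | $\alpha^*=0$ | $\kappa\ge1$ |

***Proof*** For the first row, apply Theorem 3.1 with $k=2$ and $f=\|G\cdot\|/\sqrt2$. Its scalar example is realized by $A=B=I$ on $\mathbb R$, in the variable $x-y$.

The second row follows from Theorem 3.2 with $\bar\mu/\mu=\kappa^2$, and from Theorem 3.3 with $\kappa_0=32\beta^{-3/2}/\alpha_0$. The third row is Theorem 3.4. □

In particular, no positive bound on the inertia works for all of Moudafi's split equality problems, even in $\mathbb R^2\times\mathbb R^2$.

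### 4.2 A safeguard for problem (P)

The obstructions above concern bounds on $\alpha_n$ that ignore the direction $d_n$. In the general problem $(\mathbf P)$, we have $\|t_n-p\|\le\|w_n-a_n-p\|$ for $p\in\Omega$. So (A0) gives
$$\ell_n(p)\ge\mu_n\big[(1-\beta_n/2)F(z_n)-\alpha_n\langle d_n,z_{n-1}-z_n\rangle\big].$$
Every cut therefore contains $\Omega$ if $\alpha_n$ is chosen so that
$$\alpha_n\langle d_n,z_{n-1}-z_n\rangle\le(1-\beta_n/2)F(z_n).$$
For $F=|\cdot|$ on $\mathbb R$, with $T=0$, $R_i=I$ and $d_n=\operatorname{sign}z_n\neq0$, the lower bound on $\ell_n(0)$ is an equality. The constant is thus best possible. The same inner product appears in the adaptive heavy ball step of Wang et al. (2023).

## 5 A numerical example

Take $H=\mathbb R$, $F(z)=z^2/2$, $T=0$, $R_i=I$, $\beta_n=1$ and $z_0=z_1=1$. The critical inertia is $1/4$. With $\alpha_n=1/2$, exact arithmetic gives the following run.

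| $n$ | $z_n$ | $w_n$ | $t_n$ | $D_{n+1}$ |
|---|---|---|---|---|
| 1 | $1$ | $1$ | $1/2$ | $(-\infty,3/4]$ |
| 2 | $3/4$ | $5/8$ | $1/4$ | $(-\infty,7/16]$ |
| 3 | $7/16$ | $9/32$ | $1/16$ | $(-\infty,11/64]$ |
| 4 | $11/64$ | $5/128$ | $-3/64$ | $(-\infty,-1/256]$ |
| 5 | $-1/256$ | $-47/512$ | $-23/256$ | $[-93/1024,-1/256]$ |
| 6 | $-1/256$ | $-1/256$ | $-1/512$ | $\emptyset$ |

Assumptions (A0)–(A2) hold throughout. The fourth cut removes the solution, and the sixth leaves nothing to project onto.

## 6 Conclusion

We have determined how much heavy ball inertia the shrinking projection method of Gautam et al. (2020), started from rest, tolerates on problem (1.1). The amount is an explicit constant without constraints, of order $1/\kappa$ with convex constraints, and zero with general monotone operators. The best constant in the second case, and its dependence on $\beta$, remain open.
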